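# Signed Inner Products with Standard MaxSim: Optimal Size at Any Accuracy and the Cost of Exactness

Claude

*Autonomous unpublished manuscript*

## Abstract

Killingback, Ingale, Zamani and Musco proved that MaxSim reproduces the inner product of two non-negative $k$-sparse vectors using $k$ query embeddings and $k+1$ document embeddings in $\mathbb R^3$. For vectors with negative entries, they changed the similarity function. We remove the sign restriction and leave MaxSim unchanged. For every $\varepsilon>0$, the same $k$ and $k+1$ embeddings in $\mathbb R^3$ reproduce all real inner products to within $\varepsilon\|u\|_\infty\|v\|_\infty$, even over an infinite vocabulary. With one more dimension, the result is also exact on non-negative inputs. Given one embedding per nonzero query coordinate, both dimensions are optimal, and $k+1$ document embeddings are necessary in every finite dimension.

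We also show that standard MaxSim reproduces signed inner products *exactly* in $\mathbb R^3$, using $O(k\log(2n/k))$ embeddings for a vocabulary of size $n$. No bound independent of $n$ is possible in any fixed dimension. This answers an open question of those authors. If each nonzero query coordinate must keep a single embedding, exactness in fixed dimension $M\ge3$ costs $\Theta(n^{1/(M-2)})$ document embeddings per nonzero coordinate. Finally, we extend MaxSim's evaluation of Conjunctive Normal Form queries to clauses with negations.

## 1 Introduction

A single-vector retriever scores a document by its inner product with the query. A late-interaction retriever, such as ColBERT [2], keeps several embeddings on each side and matches each query embedding with its best document embedding.

**Definition 1.1 (MaxSim Similarity).** For finite sets $\mathcal U,\mathcal V\subset\mathbb R^M$ with $\mathcal V\neq\emptyset$, let
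$$S(\mathcal U,\mathcal V)=\sum_{m\in\mathcal U}\max_{t\in\mathcal V}\langle m,t\rangle .$$

Killingback et al. [1] asked how much of single-vector retrieval this score can express. Write $k_u$ for the number of nonzero entries of $u$. Their main theorem [1, Theorem 3.1] independently encodes non-negative vectors $u$ and $v$ as $k_u$ and $k_v+1$ embeddings in $\mathbb R^3$ whose MaxSim score is $\langle u,v\rangle$.

The non-negativity assumption excludes a query that penalizes an unwanted term. The same paper rules out exact signed inner products in fixed dimension when each nonzero entry receives one input-dependent embedding. It then introduces Signed MaxSim, which applies signs after taking the maximum, and leaves open whether standard MaxSim could succeed with more embeddings.

We show that standard MaxSim handles signs at any positive error tolerance with no additional embeddings, and at zero error with logarithmic overhead. Our three findings are as follows.

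**1. Arbitrary Signs at the Same Representation Size.** For every $\varepsilon>0$, standard MaxSim reproduces all real inner products to within $\varepsilon\|u\|_\infty\|v\|_\infty$, using $k_u$ query embeddings and $k_v+1$ document embeddings in $\mathbb R^3$ (Theorem 3.1). These sizes depend on neither $\varepsilon$ nor the vocabulary. In $\mathbb R^4$ we also retain the exactness of [1] on non-negative inputs. For this query size and $\varepsilon<1/2$, neither the dimensions nor the document size can be reduced (Theorem 3.2).

**2. The Cost of Exactness.** Over a vocabulary of size $n$, exact signed inner products need at most $k(\log_2(n/k)+5)$ embeddings in $\mathbb R^3$ for a vector with $k$ nonzero entries. Finite sets also suffice over an infinite vocabulary (Theorem 4.1). In fixed dimension, the set sizes cannot be bounded by any function of sparsity alone (Theorem 4.2). When queries must keep $k_u$ embeddings, we determine the optimal exponent of the document overhead in every dimension. The least storage over all dimensions is then $\Theta(\log^2 n)$ real numbers per nonzero entry (Theorem 4.3).

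**3. Logical Expressions with Negation.** Given bounds on clause width and clause count, standard MaxSim ranks documents correctly for arbitrary Conjunctive Normal Form (CNF) queries. It uses one query embedding per clause, and all sizes are independent of the vocabulary (Theorem 5.1).

The table compares the constructions for inputs with $k$ nonzero entries.

| Result | Similarity | Inputs | Dimension | Query size | Document size | Error |
|---|---|---|---|---|---|---|
| [1, Thm. 3.1] | standard | non-negative | 3 | $k$ | $k+1$ | $0$ |
| [1, Thm. 3.3] | modified | real | 3, plus a sign | $k$ | $k+1$ | $0$ |
| Thm. 3.1(a) | standard | real | 3 | $k$ | $k+1$ | any $\varepsilon>0$ |
| Thm. 3.1(b) | standard | real | 4 | $k$ | $k+1$ | any $\varepsilon>0$, and $0$ if $u,v\ge0$ |
| Thm. 4.1 | standard | real | 3 | $O(k\log\frac{2n}{k})$ | $O(k\log\frac{2n}{k})$ | $0$ |
| Thm. 4.3 | standard | real | $M\ge3$ | $k$ | $O(kMn^{1/(M-2)})$ | $0$ |

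Section 2 reviews earlier work. Section 3 proves the main theorem and its optimality. Section 4 treats exact replication, and Section 5 treats logical queries.

## 2 Related Work

We discuss work on retrieval models first, followed by the sources of our techniques.

### 2.1 Late-Interaction Retrieval Models and Negation

ColBERT [2] established MaxSim as a retrieval score, and MUVERA [3] approximates it by a single inner product. Some recent approaches to negation alter the scoring rule. Signed MaxSim [1] does so for late interaction, and Bool-SPLADE [4] scores a parsed Boolean query against a learned sparse index. We keep Definition 1.1 and vary only the encoders.

### 2.2 Theoretical Properties of Retrieval Models

Jayaram [5] and Jayaram, Lin, Mirrokni and Woodruff [6] bound from below the dimension that single vectors need to approximate MaxSim. Agarwal et al. [7] prove an exponential separation for ranking. Their multi-vector construction handles clauses with negated literals, using one coordinate and one document embedding per Boolean variable.

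These separations concern simulating MaxSim by single vectors. For the reverse direction, in a dimension independent of the vocabulary, the strongest results we know are those of [1]. The quadratic construction there is related to exact graph factorizations [8], and we use it inside Theorem 4.1.

### 2.3 Sources of the Techniques

The prefix sets in Section 4.1 are a standard 1-cross intersecting set pair system; see Füredi, Gyárfás and Király [9]. Section 4.2 adapts the polynomial argument for covering all but one point by hyperplanes [10, 11]. Section 4.3 realizes the complete-subtree cover of Naor, Naor and Lotspiech [12] by faces of a polytope. Section 3.3 uses Ramsey's theorem [13] and an elementary form of the fact that perturbed identity matrices have large rank [14]. The contrast between Sections 3 and 4 resembles that between border rank and rank for bilinear algorithms [15].

## 3 Standard MaxSim for Signed Inner Product Computations

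This section gives the main construction, examines its behavior under rounding, and proves matching lower bounds.

### 3.1 Arbitrary Accuracy with No Additional Embeddings

The vocabulary is either $[n]=\{1,\dots,n\}$ or $\mathbb N=\{1,2,\dots\}$. Inputs are real vectors indexed by the vocabulary and have finite support. We write $k_u=|\operatorname{supp}(u)|$, and $e_i$ denotes a standard basis vector.

**Definition 3.1 (Encoding).** An *encoding in $\mathbb R^M$* is a pair of maps $u\mapsto\mathcal U(u)$ and $v\mapsto\mathcal V(v)$ into finite subsets of $\mathbb R^M$, with every $\mathcal V(v)$ nonempty. Its score is $s(u,v)=S(\mathcal U(u),\mathcal V(v))$. It is *$\varepsilon$-accurate* if
$$|s(u,v)-\langle u,v\rangle|\le\varepsilon\|u\|_\infty\|v\|_\infty\qquad\text{for all }u,v,$$
and *exact* if this holds with $\varepsilon=0$.

Each map sees only its own input. The error bound has no factor depending on sparsity, so it is at most $\varepsilon$ for all Euclidean unit vectors.

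**Theorem 3.1.** *Let $0<\varepsilon\le1$. Over the vocabulary $\mathbb N$ there are $\varepsilon$-accurate encodings with*
$$|\mathcal U(u)|=k_u,\qquad |\mathcal V(v)|=k_v+1$$
*of the following two kinds:*

*(a) an encoding in $\mathbb R^3$;*

*(b) an encoding in $\mathbb R^4$ that also satisfies $s(u,v)=\langle u,v\rangle$ whenever $u$ and $v$ are non-negative.*

In [1], a zero vector supplies the score for every index absent from the document. That vector prevents negative scores. We instead cut the vocabulary at the document's nonzero indices and assign one embedding to each of the resulting $k_v+1$ intervals. An embedding scores almost zero inside its interval, gives almost the required signed value at the right endpoint, and loses the maximum outside the interval. Placing the indices at widely separated scales makes three coordinates enough.

**Definition 3.2 (Scale Embedding Map).** Set $x_0=1$. For $i\ge1$ and $\sigma\in\{-1,1\}$, let
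$$\delta_i=\varepsilon\,2^{-i-3},\qquad x_i=\frac{x_{i-1}}{\delta_i},\qquad \psi(i,\sigma)=\Big(\frac1{x_i},\ \sigma x_i,\ x_i^2\Big).$$
Then $\delta_i\le1/16$, $\sum_{i\ge1}\delta_i=\varepsilon/8$, and
$$\frac{x_j}{x_i}\le\delta_i\le\frac{\delta_j}{2}\qquad(1\le j<i).\tag{1}$$

**Lemma 3.1 (Interval Construction).** *Put $\alpha_0=0$ and $\alpha_a=3x_a$ for $a\ge1$. For integers $0\le a<b$ and $w\in[-1,1]$, define*
$$t(a,b,w)=\Big(-\alpha_a,\ \frac{w}{x_b},\ -\frac{\delta_b}{x_b^2}\Big).$$
*For $b=\infty$, define $t(a,\infty,0)=(-\alpha_a,0,0)$. For all $i\in\mathbb N$ and $\sigma\in\{-1,1\}$, the value $P=\langle\psi(i,\sigma),t(a,b,w)\rangle$ satisfies:*

1. *$P\le-2$ if $i\le a$ or $i>b$;*
2. *$|P|\le4\delta_i$ if $a<i<b$;*
3. *$|P-\sigma w|\le4\delta_i$ if $i=b$.*

*Proof.* Let $y=x_i/x_b$, taking $y=\delta_b=0$ when $b=\infty$. Then
$$P=-\frac{\alpha_a}{x_i}+\sigma wy-\delta_by^2.\tag{2}$$

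**Case 1: $i\le a$.** The first term is at most $-3$, and $y\le1/16$ by (1). Hence $P\le-3+1/16$.

**Case 2: $i>b$.** By (1), $\delta_by\ge2$, so $y\ge32$. Hence $P\le y-2y\le-32$.

**Case 3: $a<i<b$.** By (1), $\alpha_a/x_i\le3\delta_i$ and $y\le\delta_i/2$. The three terms have absolute values at most $3\delta_i$, $\delta_i/2$ and $\delta_i/2$.

**Case 4: $i=b$.** Now $y=1$, so $|P-\sigma w|=\alpha_a/x_i+\delta_i\le4\delta_i$. ∎

*Proof of Theorem 3.1.* The zero document receives the single embedding $0$ and is scored exactly. Scaling all document embeddings by a positive number scales the score by that number. It therefore suffices to encode documents with $\|v\|_\infty=1$.

**Part (a).** Let $j_1<\dots<j_k$ be the support of $v$, and put $j_0=0$. Define
$$\mathcal U(u)=\{|u_i|\,\psi(i,\operatorname{sgn}u_i): i\in\operatorname{supp}(u)\},$$
$$\mathcal V(v)=\{t(j_{r-1},j_r,v_{j_r}):1\le r\le k\}\cup\{t(j_k,\infty,0)\}.$$
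The query embeddings are distinct, because the absolute ratio of the third coordinate to the second is $x_i$. The document embeddings have distinct first coordinates. So the sets have the stated sizes.

Each $i$ lies in exactly one of $(j_0,j_1],\dots,(j_{k-1},j_k],(j_k,\infty)$. By Lemma 3.1, the embedding of that interval gives $\psi(i,\sigma)$ a value within $4\delta_i$ of $\sigma v_i$. This value is at least $-5/4$, while every other embedding gives at most $-2$. Thus
$$\Big|\max_{t\in\mathcal V(v)}\langle\psi(i,\sigma),t\rangle-\sigma v_i\Big|\le4\delta_i.\tag{3}$$
Take $\sigma=\operatorname{sgn}u_i$, multiply by $|u_i|$, and sum. The total error is at most $4\|u\|_\infty\sum_i\delta_i=\varepsilon\|u\|_\infty/2$.

**Part (b).** In the query encoder, replace $\psi$ by
$$\psi'(i,1)=(1/x_i,\ x_i,\ x_i^2,\ 0),\qquad \psi'(i,-1)=(0,\ -x_i,\ x_i^2,\ 1/x_i).$$
If $v$ has a negative entry, replace each document embedding $(t_1,t_2,t_3)$ by $(t_1,t_2,t_3,t_1)$. All inner products are unchanged, so part (a) applies.

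If $v\ge0$, replace $t(a,\infty,0)$ by $(0,0,0,-\alpha_a)$, and replace each other $t(a,b,w)$ by
$$t'(a,b,w)=\Big(-\delta_bx_b,\ \frac{w+2\delta_b}{x_b},\ -\frac{\delta_b}{x_b^2},\ -\alpha_a\Big).$$
The set sizes do not change. We check the two query signs, again writing $y=x_i/x_b$.

**Case 1: $\sigma=1$.** For finite $b$,
$$\langle\psi'(i,1),t'(a,b,w)\rangle=-\frac{\delta_b}{y}+(w+2\delta_b)y-\delta_by^2,$$
where $0<w+2\delta_b\le9/8$. At $i=b$ this equals $w$. For $i<b$ it is negative because $y\le\delta_b\le1/16$. For $i>b$ it is negative because $\delta_by\ge2$. The embedding of the unbounded interval gives exactly $0$. The maximum is therefore exactly $v_i$.

**Case 2: $\sigma=-1$.** Each value in (2) decreases by $2\delta_by$. Intervals that do not contain $i$ still give at most $-2$. For the interval containing $i$, the decrease is at most $2\delta_i$. The maximum is therefore within $6\delta_i$ of $-v_i$.

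The total error is at most $3\varepsilon\|u\|_\infty/4$. If $u\ge0$ as well, only Case 1 occurs and the error is zero. ∎

For integer inputs with entries in $[-B,B]$, where $B\ge1$, take $\varepsilon<1/(2B^2)$. The score then preserves every strict inequality between inner products, and rounding it to the nearest integer recovers $\langle u,v\rangle$.

### 3.2 Stability Under Rounding

The construction uses numbers of very different magnitudes, but it needs few significant digits.

**Proposition 3.1.** *Let $0\le\eta\le1/10$. In the encoding of Theorem 3.1(a), multiply each of the three products in every embedding inner product by an arbitrary factor in $[1-\eta,1+\eta]$. The resulting score differs from $\langle u,v\rangle$ by at most*
$$\eta\sum_i|u_iv_i|+\varepsilon\|u\|_\infty\|v\|_\infty .$$

*Proof.* As before, assume $\|v\|_\infty=1$. In Cases 1 and 2 of Lemma 3.1, the perturbed values are at most $-2.7+1.1/16$ and $1.1y-1.8y$, respectively. Both are below $-2$. In Cases 3 and 4, the value is within $\eta|v_i|+4.4\delta_i$ of $\sigma v_i$, and so exceeds $-2$. The same embedding attains the maximum. Multiplying by $|u_i|$ and summing gives the bound. ∎

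It is thus enough to store coordinates with $O(\log(1/\eta))$ significant bits. Since $\log_2x_i=i\log_2(8/\varepsilon)+i(i+1)/2$, the scales for $n$ indices need $O(\log n+\log\log(8/\varepsilon))$ exponent bits. For realistic $n$, this range exceeds that of ordinary hardware formats. As in the construction of [1], the embeddings are not normalized.

### 3.3 The Dimension and Document Size Are Optimal

We now keep the query size of Theorem 3.1 and allow otherwise arbitrary encoders.

**Theorem 3.2.** *Let $\varepsilon<1/2$. Consider an $\varepsilon$-accurate encoding over $\mathbb N$ in $\mathbb R^M$ in which every query $e_i$ has a single embedding $m_i$. Then:*

*(a) for every $k\ge1$, some document with $k_v=k$ has at least $k+1$ embeddings;*

*(b) $M\ge3$;*

*(c) if the encoding is exact on non-negative pairs, then $M\ge4$.*

Part (a) holds however large $M$ is. With only $k$ embeddings, two of a document's $k+1$ intervals must share one. Ramsey's theorem makes this sharing consistent across documents, which produces arbitrarily large near-identity matrices of rank at most $M$.

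We use the infinite form of that theorem [13]: for every finite coloring of the $(k+1)$-subsets of $\mathbb N$, some infinite set has all its $(k+1)$-subsets of one color.

*Proof.* **Part (a).** For each $k$-set $K$, put $v_K=-\sum_{j\in K}e_j$. Suppose every $v_K$ has at most $k$ embeddings. List them as $t_{K,1},\dots,t_{K,k}$, repeating one if necessary. Let $\lambda(i,K)\in[k]$ be the label of an embedding that maximizes the inner product with $m_i$.

Color each set $Z=\{z_0<\dots<z_k\}$ by
$$\big(\lambda(z_g,Z\setminus\{z_g\})\big)_{g=0}^{k}\in[k]^{k+1}.$$
Pass to an infinite set with constant color $(\lambda_0,\dots,\lambda_k)$, and rename its elements $1,2,\dots$ in order. There are $g<g'$ with $\lambda_g=\lambda_{g'}=:\lambda$. If $i\notin K$ and exactly $g$ or exactly $g'$ elements of $K$ are below $i$, then $t_{K,\lambda}$ attains the maximum for $m_i$. Accuracy gives
$$|\langle m_i,t_{K,\lambda}\rangle|\le\varepsilon.\tag{4}$$
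If instead $i\in K$, accuracy gives $\langle m_i,t_{K,\lambda}\rangle\le-1+\varepsilon$.

Fix $N$ and let $i_p=p(k+1)$. For $p\in[N]$, let $K_p$ be the union of three blocks:

- the integers $1,\dots,g$;
- $g'-g$ consecutive integers starting at $i_p$;
- $k-g'$ consecutive integers starting at $i_{N+1}$.

Then $i_p\in K_p$. For $r\in[N]\setminus\{p\}$ we have $i_r\notin K_p$. The number of elements of $K_p$ below $i_r$ is $g$ if $r<p$, and $g'$ if $r>p$. So (4) applies.

The matrix $A_{rp}=\langle m_{i_r},t_{K_p,\lambda}\rangle$ has rank at most $M$. Divide each column by its diagonal entry. The diagonal entries become $1$, and all others have absolute value at most $\theta=\varepsilon/(1-\varepsilon)<1$.

The rows now have $\ell_\infty$ norm $1$ and pairwise distance at least $1-\theta$. Within their span, the open balls of radius $(1-\theta)/2$ around them are disjoint and lie in the ball of radius $1+(1-\theta)/2$. Comparing volumes gives
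$$N\le\Big(1+\frac{2}{1-\theta}\Big)^M.$$
This fails for large $N$.

**Part (b).** We show that no subspace of dimension at most two contains $m_i$ for five indices $i$. Each $m_i$ is nonzero, because $s(e_i,e_i)>0$.

Order five nonzero vectors in a plane by angle. Some two consecutive angular gaps sum to at most $4\pi/5<\pi$. Hence $m_j=\beta m_a+\gamma m_b$ for distinct indices $j,a,b$ and some $\beta,\gamma\ge0$.

Take $v=e_j-e_a-e_b$. Every embedding of $v$ has negative inner product with both $m_a$ and $m_b$. Thus $s(e_j,v)\le0$, whereas accuracy requires $s(e_j,v)\ge1-\varepsilon$.

**Part (c).** Suppose $M=3$. Exactness gives $s(e_i,e_1)=0$ for every $i\ge2$, so each such $m_i$ is orthogonal to an element of $\mathcal V(e_1)$. By the preceding argument, a nonzero element accounts for at most four indices. Since $\mathcal V(e_1)$ is finite, it must contain $0$. Then $s(-e_1,e_1)\ge0$, which violates accuracy. ∎

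## 4 The Cost of Exact Signed Inner Products

We now require zero error. We first allow both sets to grow, then show that some growth is unavoidable, and finally treat the case where only the document set may grow.

### 4.1 Exact Replication in Three Dimensions

**Theorem 4.1.** *There are exact encodings in $\mathbb R^3$ with the following bounds, each valid for both queries and documents.*

*(a) Over $[n]$ with $n\ge2$, a vector with $k\ge1$ nonzero entries receives at most $k(\log_2(n/k)+5)$ embeddings.*

*(b) Over $\mathbb N$, a vector with support $K$ receives at most $1+\sum_{i\in K}(2\lfloor\log_2i\rfloor+2)$ embeddings.*

We express $\langle u,v\rangle+\|u\|_1\|v\|_1$ as an inner product of non-negative sparse vectors and apply the construction of [1]. A translation of the document embeddings then removes the added term.

Fix a prefix-free code that assigns a nonempty binary word $\omega(i)$ to each index. Let $A(i)$ be the set of nonempty prefixes of $\omega(i)$. Obtain $B(i)$ by flipping the last bit of each word in $A(i)$.

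**Lemma 4.1 (Non-Negative Lift).** *Use binary words and pairs $(i,\sigma)$ as coordinates, and define*
$$\tilde u=\sum_{i\in\operatorname{supp}(u)}|u_i|\big(\mathbf 1_{A(i)}+e_{(i,\operatorname{sgn}u_i)}\big),\qquad 
\tilde v=\sum_{j\in\operatorname{supp}(v)}|v_j|\big(\mathbf 1_{B(j)}+2e_{(j,\operatorname{sgn}v_j)}\big).$$
*Then $\langle\tilde u,\tilde v\rangle=\langle u,v\rangle+\|u\|_1\|v\|_1$.*

*Proof.* The sets $A(i)$ and $B(j)$ share a word of length $p$ exactly when $\omega(i)$ and $\omega(j)$ first differ at position $p$. As the code is prefix-free, their intersection has one element for $i\ne j$ and none for $i=j$. The word coordinates therefore contribute $\sum_{i\ne j}|u_i||v_j|$.

For each $i$, the pair coordinates contribute $2|u_iv_i|$ if the signs agree and $0$ otherwise. This equals $|u_iv_i|+u_iv_i$. Adding the contributions proves the identity. ∎

*Proof of Theorem 4.1.* Number the coordinates of Lemma 4.1 by positive integers, independently of the inputs. Following [1, Section 3.1], put
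$$\phi(x)=(1,x,x^2),\qquad c(d,w)=\big(w-(w+1)d^2,\ 2(w+1)d,\ -(w+1)\big).$$
Then $\langle\phi(x),c(d,w)\rangle=w-(w+1)(x-d)^2$. For $w\ge0$, this is $w$ at $x=d$ and negative at every other integer. Let
$$\mathcal V_0=\{c(d,\tilde v_d):\tilde v_d>0\}\cup\{0\}.$$
The maximum of $\langle\phi(x),t\rangle$ over $t\in\mathcal V_0$ is $\tilde v_x$ for $x\in\mathbb N$, and is $0$ for $x=-1$.

Give the zero query the empty set. For any other query, put $\gamma=\|u\|_1+\sum_dd\,\tilde u_d>0$. Define
$$\mathcal U(u)=\{\tilde u_d\,\phi(d):\tilde u_d>0\}\cup\{\gamma\,\phi(-1)\},\qquad 
\mathcal V(v)=\mathcal V_0+(0,\|v\|_1,0).$$
The listed query embeddings are distinct, and their second coordinates sum to $-\|u\|_1$. Translating a document set by $z$ adds $\langle m,z\rangle$ to the maximum for each query embedding $m$. Hence
$$s(u,v)=\langle\tilde u,\tilde v\rangle-\|u\|_1\|v\|_1=\langle u,v\rangle.$$

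Each set has at most one more element than the support of its lifted vector. For (a), use words of length $\ell=\lceil\log_2n\rceil$. At most $\min(2^p,k)$ words of length $p$ occur. Splitting the sum at $p=\lfloor\log_2k\rfloor$ bounds the size by
$$1+k+\sum_{p=1}^{\ell}\min(2^p,k)\le1+k+(2k-2)+k\big(\log_2(n/k)+2\big),$$
as required.

For (b), use the Elias gamma code [16], which writes $\lfloor\log_2i\rfloor$ zeros followed by the binary expansion of $i$. It is prefix-free, and index $i$ contributes at most $|\omega(i)|+1=2\lfloor\log_2i\rfloor+2$ coordinates. ∎

### 4.2 Sparsity Alone Cannot Bound an Exact Encoding

The obstruction in [1, Theorem 3.2] assumes one input-dependent embedding per nonzero entry. We allow any number. We also cover encodings that are only *order preserving*, meaning that for all real inputs,
$$\langle u,v\rangle>\langle u,v'\rangle\quad\Longrightarrow\quad s(u,v)>s(u,v').$$

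**Theorem 4.2.** *Let $n\ge2$ and $q,L\ge1$. Suppose an encoding in $\mathbb R^M$ satisfies one of the following.*

*(a) It is exact over $[n]$. Queries with one nonzero entry have at most $q$ embeddings, and documents with one nonzero entry have at most $L$.*

*(b) It is order preserving over $[n+1]$, and the same bounds hold for inputs with two nonzero entries.*

*Then*
$$n\le\binom{L^q+qM}{qM}\le(L^q+1)^{qM}.$$

Over $\mathbb N$, therefore, no exact or order-preserving encoding has sizes bounded by a function of sparsity. Quantitatively, $\lambda=\max(q,L)$ satisfies $\ln n\le M\lambda^2\ln(\lambda+1)$. For fixed $M$ this gives
$$\lambda=\Omega\big(\sqrt{\log n/\log\log n}\big).$$

The proof forms a polynomial with one factor for each way of matching query embeddings to document embeddings.

*Proof.* We first find queries $u^{(i)}$, documents $v^{(j)}$ and numbers $\theta_i$, for $i,j\in[n]$, such that
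$$s(u^{(i)},v^{(j)})=\theta_i\quad(j\ne i),\qquad s(u^{(i)},v^{(i)})<\theta_i.\tag{5}$$

Under (a), take $u^{(i)}=-e_i$, $v^{(j)}=e_j$ and $\theta_i=0$.

Under (b), take $u^{(i)}=e_{n+1}-e_i$ and $v^{(j,c)}=ce_{n+1}+e_j$ for real $c>0$. Their inner product is $c$ if $j\ne i$, and $c-1$ if $j=i$. Let $I_{i,c}$ be the smallest closed interval containing the scores $s(u^{(i)},v^{(j,c)})$ with $j\ne i$.

For fixed $i$, order preservation makes these intervals pairwise disjoint. Only countably many can have positive length. Choose $c$ so that $I_{i,c}$ is a single point $\theta_i$ for every $i$. Setting $v^{(j)}=v^{(j,c)}$ gives (5).

Now list the embeddings of $u^{(i)}$ as $m_{i,1},\dots,m_{i,q}$, padding with zeros. List those of $v^{(j)}$ as $t_{j,1},\dots,t_{j,L}$, padding with repetitions. For $X_1,\dots,X_q\in\mathbb R^M$ and $T\in\mathbb R$, define
$$F_j(X_1,\dots,X_q,T)=\prod_{\pi:[q]\to[L]}\Big(\sum_{a=1}^q\langle X_a,t_{j,\pi(a)}\rangle-T\Big).$$
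At the point $(m_{i,1},\dots,m_{i,q},\theta_i)$, the largest factor equals $s(u^{(i)},v^{(j)})-\theta_i$. For $i\ne j$ this factor is zero. For $i=j$ every factor is negative, so the product is nonzero.

It follows that $F_1,\dots,F_n$ are linearly independent. They are homogeneous of degree $L^q$ in $qM+1$ variables, and such polynomials form a space of dimension $\binom{L^q+qM}{qM}$. The last inequality holds because a monomial is determined by its first $qM$ exponents. ∎

### 4.3 Tight Bounds with One Embedding per Query Coordinate

Let $L^*(n,M)$ be the least integer $L$ for which an exact encoding over $[n]$ in $\mathbb R^M$ has $|\mathcal U(u)|\le k_u$ and $|\mathcal V(v)|\le Lk_v$ for all $u$ and all $v\ne0$.

**Theorem 4.3.** *For $n\ge2$ and $M\ge3$,*
$$(n/2)^{1/(M-2)}-1\ \le\ L^*(n,M)\ \le\ (M-2)\big(\lceil n^{1/(M-2)}\rceil-1\big)+1.$$
*In particular, $L^*(n,M)=\Theta(n^{1/(M-2)})$ for fixed $M$. Moreover,*
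$$\tfrac14(\ln n)^2\ \le\ \min_{M\ge3}M\,L^*(n,M)\ \le\ (\lceil\log_2n\rceil+2)^2.$$

The lower bounds use only documents with one nonzero entry. In $\mathbb R^3$, some such document needs at least $n/2-1$ embeddings for zero error, although two suffice for every positive error.

For the upper bound, we arrange the indices as leaves of a tree whose subtrees are faces of a polytope. One document embedding can then vanish on a whole subtree and be negative elsewhere.

**Lemma 4.2 (Nested Face Construction).** *For all integers $b\ge2$ and $r\ge0$, there are points $p(w,\sigma)\in\mathbb R^{r+1}$, indexed by $w\in[b]^r$ and $\sigma\in\{-1,1\}$, with the following properties.*

1. *$p(w,1)\ne p(w,-1)$.*
2. *For each word $z$ over $[b]$ of length at most $r$, some affine function $f_z$ is zero at $p(w,\sigma)$ when $z$ is a prefix of $w$, and negative there otherwise.*

*Proof.* The empty word always receives the zero function. For $r=0$, take the points $\pm1\in\mathbb R$.

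Given the points for $r$, choose $\eta>0$ so that $|\eta p_1|<1/2$ for each of them. For $c,d\in[b]$, define
$$T_c(p)=(c^2+2c\eta p_1,\ c+\eta p_1,\ p_2,\dots,p_{r+1}),\qquad g_d(y)=-y_1+2dy_2-d^2.$$
Each $T_c:\mathbb R^{r+1}\to\mathbb R^{r+2}$ is affine and injective. Direct expansion gives
$$g_d(T_c(p))=-(c-d)^2-2(c-d)\eta p_1.$$
At the given points, this is zero for $c=d$ and negative for $c\ne d$.

Set $p(cw,\sigma)=T_c(p(w,\sigma))$. Injectivity gives the first property. It also provides, for each $c$ and $z$, an affine function $\hat f$ with $\hat f\circ T_c=f_z$. Put $f_{cz}=\hat f+\Lambda g_c$. On words beginning with $c$, this has the required values by induction. On the finitely many other points, it is negative for large $\Lambda$. ∎

*Proof of Theorem 4.3.* **Upper bound.** Apply Lemma 4.2 with $r=M-2$ and $b=\lceil n^{1/r}\rceil$, and identify $[n]$ with a subset of $[b]^r$. Encode a nonzero query entry $u_i$ by
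$$|u_i|\,\big(1,\ p(i,\operatorname{sgn}u_i)\big)\in\mathbb R^M.$$
These embeddings are distinct by the second property of the lemma. We describe document embeddings as affine functions, represented by their coefficient vectors.

The zero document receives $\{0\}$. For $v\ne0$, call a word *active* if it is a prefix of an element of $\operatorname{supp}(v)$. Let $Z$ consist of the inactive words of length at most $r$ that become active when their last letter is removed. There are at most $rk_v$ active words of length less than $r$, and each has at most $b-1$ inactive children. Thus $|Z|\le r(b-1)k_v$. Every index outside the support has exactly one prefix in $Z$, and indices in the support have none.

For $j\in\operatorname{supp}(v)$, choose an affine function $h_j$ with $h_j(p(j,\sigma))=\sigma v_j$ for both signs. This is possible because the two points differ. Define
$$\mathcal V(v)=\{h_j+\Lambda f_j:j\in\operatorname{supp}(v)\}\cup\{\Lambda f_z:z\in Z\}.$$
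At $p(i,\sigma)$, the function belonging to $i$, or to its prefix in $Z$, takes the value $\sigma v_i$. Every other value tends to $-\infty$ as $\Lambda$ grows. There are finitely many points, so for large $\Lambda$ every maximum equals $\sigma v_i$. The encoding is exact and has $|\mathcal V(v)|\le(r(b-1)+1)k_v$.

**Lower bound.** Take an encoding with $L=L^*(n,M)$. Each query $-e_i$ has exactly one embedding $m_i$, since it has a nonzero score. Exactness gives
$$\max_{t\in\mathcal V(e_j)}\langle m_i,t\rangle=\begin{cases}-1,&i=j,\\0,&i\ne j.\end{cases}\tag{6}$$
Let $G(d)$ be the largest number of indices whose embeddings lie in one $d$-dimensional subspace.

First, $G(2)\le2$. Choose one $t_j\in\mathcal V(e_j)$ for each $j$. By (6), $\sum_jt_j$ has negative inner product with every $m_i$. Three embeddings in a two-dimensional subspace would therefore lie in an open half-plane. We could then write $m_i=\beta m_j+\gamma m_l$ with distinct indices, $\beta>0$ and $\gamma\ge0$. Every $t\in\mathcal V(e_j)$ would satisfy $\langle m_i,t\rangle<0$, contradicting (6).

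Next, let $W$ be a subspace of dimension $d\ge3$ that contains some $m_j$. By (6), every other $m_i\in W$ lies in one of the at most $L$ subspaces $W\cap t^\perp$ with $t\in\mathcal V(e_j)$. None of these contains $m_j$, so each has dimension $d-1$. Therefore
$$G(d)\le1+L\,G(d-1)\le(L+1)\,G(d-1).$$
It follows that $n=G(M)\le2(L+1)^{M-2}$.

**Storage.** Theorem 4.2 with $q=1$ gives
$$n\le\binom{L+M}{M}=\sum_{j\ge0}\binom Lj\binom Mj\le\sum_{j\ge0}\Big(\frac{(LM)^{j/2}}{j!}\Big)^2\le e^{2\sqrt{LM}}.$$
Hence $LM\ge(\ln n)^2/4$. Conversely, $M=\lceil\log_2n\rceil+2$ gives $b=2$ and $L^*(n,M)\le M-1$. ∎

## 5 Late-Interaction Similarity for Logical Expressions with Negation

Killingback et al. [1, Theorem 5.2] show that MaxSim can rank every document satisfying a positive CNF query above every document violating it. They ask about general CNFs. We answer this for any prescribed bounds on clause width and clause count.

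Here a document is a finite set $D\subset\mathbb N$. The literal $(i,1)$ is true when $i\in D$, and the literal $(i,-1)$ is true when $i\notin D$.

**Theorem 5.1.** *Fix integers $w,H\ge1$. Consider CNF queries with $h\le H$ distinct nonempty clauses, each containing at most $w$ literals. There are independent encoders into $\mathbb R^{4w}$, using $h$ query embeddings and $w(|D|+1)$ document embeddings, whose MaxSim score is within $1/4$ of the number of satisfied clauses.*

Satisfying documents thus score at least $h-1/4$, and all others score at most $h-3/4$. The bound $H$ affects only the numerical scales.

*Proof.* Use Theorem 3.1(a) with $\varepsilon=1/H$, and let $\mathcal V$ encode the indicator vector of $D$. Append a coordinate $1$ to every $t\in\mathcal V$. Represent a literal by
$$\chi(i,\sigma)=\big(\psi(i,\sigma),\ (1-\sigma)/2\big)\in\mathbb R^4.$$
By (3), which also holds for the zero document, $\max_{t\in\mathcal V}\langle\chi(i,\sigma),(t,1)\rangle$ is within $4\delta_i\le1/(4H)$ of
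$$\sigma\,\mathbf 1[i\in D]+(1-\sigma)/2.$$
This is the truth value of the literal.

Pad each clause to $w$ literals by repetition, and concatenate their vectors to form one query embedding. Distinct clauses give distinct embeddings. For each $t\in\mathcal V$ and each of the $w$ blocks, form a document embedding equal to $(t,1)$ in that block and zero elsewhere.

The maximum for a clause now ranges over all its literals and all $t\in\mathcal V$. It is therefore within $1/(4H)$ of the clause's truth value. Summing over at most $H$ clauses proves the claim. ∎

## 6 Conclusion

The representation size that suffices for non-negative inner products also suffices for signed ones at every positive error tolerance, with no change to MaxSim. Given one embedding per nonzero query coordinate, this size is optimal. Exact signed replication is possible in three dimensions too, but its size must depend on the vocabulary.

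One quantitative gap remains. When both sets may grow and the dimension is fixed, the number of embeddings needed per nonzero entry for exactness lies between $\Omega(\sqrt{\log n/\log\log n})$ and $O(\log n)$. We have not determined its order.

Our results concern what MaxSim can represent. The main construction needs a wide numerical range, and we make no claim that training would find it, so the empirical gains reported for Signed MaxSim in [1] are compatible with our theorems. We leave open the optimal sizes under a bound on embedding norms.

## References

[1] J. Killingback, V. Ingale, H. Zamani and C. Musco. Quantifying and expanding the theoretical capacity of late-interaction retrieval models. arXiv preprint, July 2026.

[2] O. Khattab and M. Zaharia. ColBERT: Efficient and effective passage search via contextualized late interaction over BERT. SIGIR, 2020.

[3] L. Dhulipala, M. Hadian, R. Jayaram, J. Lee and V. Mirrokni. MUVERA: Multi-vector retrieval via fixed dimensional encodings. NeurIPS, 2024.

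[4] H. Chen and R. Li. Bool-SPLADE: Expanding the logical expressivity of learned sparse retrieval. arXiv:2612.50164.

[5] R. Jayaram. Multi-vector embeddings are provably more expressive than single vector embeddings. arXiv:2606.23475.

[6] R. Jayaram, H. Lin, V. Mirrokni and D. P. Woodruff. Near-optimal dimension lower bounds for single-vector embeddings of maximum inner product similarity. arXiv:2607.20393.

[7] M. Agarwal, V. Agrawal, S. Basu, A. Garg and K. Shiragur. Retrieval needs multivectors: An exponential separation. arXiv:2608.21494.

[8] S. Chanpuriya, C. Musco, K. Sotiropoulos and C. Tsourakakis. Node embeddings and exact low-rank representations of complex networks. NeurIPS, 2020.

[9] Z. Füredi, A. Gyárfás and Z. Király. Problems and results on 1-cross intersecting set pair systems. arXiv:1911.03067.

[10] G. Hegedüs. Almost covers of finite sets of points. arXiv:2405.16231.

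[11] H. Dao, M. Dhar, I. Łaba and B. Lund. Covering points with planes. arXiv:2502.08945.

[12] D. Naor, M. Naor and J. Lotspiech. Revocation and tracing schemes for stateless receivers. CRYPTO, 2001.

[13] F. P. Ramsey. On a problem of formal logic. *Proceedings of the London Mathematical Society* 30, 1930.

[14] N. Alon. Perturbed identity matrices have high rank: Proof and applications. *Combinatorics, Probability and Computing* 18, 2009.

[15] D. Bini. Relations between exact and approximate bilinear algorithms. Applications. *Calcolo* 17, 1980.

[16] P. Elias. Universal codeword sets and representations of the integers. *IEEE Transactions on Information Theory* 21, 1975.
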